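\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Comm}[1]{\ensuremath{\mathit{Comm}_{#1}}}
\newcommand{\Comp}[1]{\ensuremath{\mathit{Comp}_{#1}}}
\newtheorem{theorem}{Theorem}

\title{A short proof that finitely many installments are suboptimal\\
on an initially idle daisy chain with positive linear costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Gallet, Robert, and Vivien~\cite{GRV} studied the distribution of one
  or several divisible loads along a heterogeneous one-port chain of at
  least two processors. Their theorem says that, when costs are linear
  and positive and all processors and loads are available at time zero,
  no schedule with finitely many installments minimizes the makespan.
  We give a short and direct proof. Starting from any such schedule, we
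  save time on the second processor, pass some of the gain down the
  chain by shortening one message, and finally relieve the first
  processor. The argument needs no property of optimal schedules and no
  iteration.
\end{abstract}

\noindent\textbf{Keywords:} divisible loads, daisy chain, one-port model,
installments, makespan.

\section{Introduction}
\label{sec.intro}

Gallet, Robert, and Vivien~\cite{GRV} revisited the problem, considered
in~\cite{WVB}, of scheduling several divisible loads on a linear
network. They solved it by linear programming for prescribed numbers of
installments. Their Theorem~1 adds that, under linear costs, no finite
number of installments is ever enough to reach an optimum.

The proof in~\cite[Appendix~B]{GRV} has two parts. The first is an
optimality principle: in an optimal schedule, all processors finish
together. It is obtained by repeating exchanges of two kinds between
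neighbors. The second part halves the installment that ends the last idle
period of the second processor, computes the new dates, and repeats the
operation until the principle is contradicted. Each part has its own
termination argument. This is the only earlier proof that we know of, and
the later report~\cite{GRV2} refers to it. (We have not consulted the
text of the journal version~\cite{GRVj} or of the chapter~\cite{GRVc}.)

In this note we prove the same theorem, for any number of loads and any
chain of two or more initially idle processors with positive costs,
without the optimality principle and without either iteration. We keep
two ideas of~\cite{GRV}: halving a message lets the second processor
start sooner, and a small amount of work can be moved between processors
at a small cost. Our contribution is to use the \emph{first message
forwarded by the second processor}. All later communications, and all the
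work further down the chain, must wait for this message. Shortening it
therefore helps all the remote processors at once.

Section~\ref{sec.frame} fixes the model and Section~\ref{sec.example}
runs the construction on three processors. The theorem is stated in
Section~\ref{sec.main} and its hypotheses are examined in
Section~\ref{sec.ext}. Section~\ref{sec.concl} concludes. The complete
proof, in Appendix~\ref{sec.proof}, relies on Section~\ref{sec.frame}
only.

\section{Problem and Notations}
\label{sec.frame}

The model is that of~\cite{GRV}. There are $m\geq 2$ processors
$P_1,\dots,P_m$, and link $l_i$ joins $P_i$ to $P_{i+1}$. At time $0$,
every processor is available and $P_1$ holds $N\geq 1$ divisible loads.
Load $n$ has data volume $V_{comm}(n)>0$ and computation volume
$V_{comp}(n)>0$. A unit of data crosses $l_i$ in time $z_i>0$, and a unit
of computation takes time $w_i>0$ on $P_i$.

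The loads are distributed in order, each in one or more installments. We
number all the installments consecutively, from $1$ to $Q$. Installment
$j$ gives $P_i$ a \emph{share} $\gamma_i^j\geq 0$ of its load, and the
shares of each load add up to $1$. An installment $j$ of load $n$ consists
of the following \emph{tasks}:
\begin{itemize}
\item for each $i<m$, a transfer \Comm{i,j} on $l_i$, of duration
  $z_iV_{comm}(n)\sum_{h>i}\gamma_h^j$;
\item for each $i\leq m$, a computation \Comp{i,j} on $P_i$, of duration
  $w_iV_{comp}(n)\gamma_i^j$.
\end{itemize}
Write $A\to B$ when $B$ may not start before $A$ ends. A \emph{schedule}
specifies the installments, the shares, and a nonnegative start date for
each task, so that, whenever the tasks exist,
\begin{align}
  &\Comm{i,j}\to\Comm{i+1,j},\label{r1}\\
  &\Comm{i+1,j}\to\Comm{i,j+1}
    \quad\text{and}\quad \Comm{i,j}\to\Comm{i,j+1},\label{r2}\\
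  &\Comm{i-1,j}\to\Comp{i,j},\label{r3}\\
  &\Comp{i,j}\to\Comp{i,j+1}.\label{r4}
\end{align}
Thus a processor receives an installment, forwards the part meant for its
successors, and only then receives the next one. It computes its shares
in order, each after its arrival. These are the rules
of~\cite[Section~4]{GRV}.\footnote{Rule~\eqref{r3} follows the wording of
  constraint~(6) of~\cite{GRV}, whose formula prints $i$ for $i-1$. The
  second half of~\eqref{r2} is part of the one-port assumption; it
  follows from the other rules when $m\geq3$.}
A processor \emph{finishes} when it has computed all its nonzero shares
(at time $0$ if it has none). The \emph{makespan} is the latest finishing
time.

A task of duration zero is \emph{empty}. As in the linear program
of~\cite{GRV}, empty tasks obey the rules too. However, we need not keep
track of the dates of empty computations: installments reach a processor
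in order, so an empty computation placed as early as possible delays
nothing.

\section{An illustrative example}
\label{sec.example}

\subsection{Presentation}

Take $m=3$, $z_1=z_2=1$, $(w_1,w_2,w_3)=(4,2,1)$, and one load of $36$
units, that is, $V_{comm}(1)=V_{comp}(1)=36$. Give $12$ units to each
processor in a single installment. Link $l_1$ is busy during $[0,24]$,
link $l_2$ is busy during $[24,36]$, and all three processors finish at
time $48$.

\subsection{Three modifications}

\begin{enumerate}
\item Send the share of $P_2$ first, in two installments of $6$ units.
  They arrive at times $6$ and $12$, and the share of $P_3$ still reaches
  $P_2$ at time $24$. Now $P_2$ can compute during $[12,36]$. The
  finishing times become $(48,36,48)$.
\item Let $P_2$ keep $3$ of the $12$ units that it forwarded. The
  transfer on $l_2$ ends at time $33$, and the finishing times become
  $(48,42,42)$.
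\item Move one unit from $P_1$ to $P_2$ in the third installment, and
  start every task as early as possible. The finishing times become
  $(44,38,43)$.
\end{enumerate}

Note that we halve only the share of $P_2$. In~\cite{GRV} a whole
installment is halved and the two halves cross $l_1$ back to back, which
rule~\eqref{r2} allows only if nothing is forwarded from them. Here, the
second half would reach $P_2$ at time $30$ rather than $24$.

\section{Improving a finite schedule}
\label{sec.main}

These modifications apply in general, and yield Theorem~1 of~\cite{GRV}.

\begin{theorem}
  \label{thm}
  Consider an instance of the problem of Section~\ref{sec.frame}: at
  least one load and at least two processors, all available at time $0$,
  and positive linear costs. For every schedule with a finite number $Q$
  of installments, there is a schedule with at most $3Q$ installments and
  a strictly smaller makespan. In particular, no schedule with finitely
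  many installments is optimal.
\end{theorem}

The proof follows the three steps of the example and is given in
Appendix~\ref{sec.proof}.

\section{Possible extensions}
\label{sec.ext}

The proof never compares the costs of two loads, so it is unchanged if the
positive coefficients $w_i$ and $z_i$ depend on the load. It inserts new
installments only next to an installment of the same load, so it also
applies when installments of different loads may be interleaved.

Availability at time $0$ and positive costs are left implicit in the
theorem of~\cite{GRV}, but neither can simply be dropped. Take two
processors and one load, with all parameters equal to $1$. If $P_2$
becomes available only at time $1$ (the linear program of~\cite{GRV}
allows such dates, as an extension of the model), then giving the whole
load to $P_1$ is optimal. If instead $z_1=0$, then one installment with
two equal shares is optimal.

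\section{Conclusion}
\label{sec.concl}

On an initially idle chain with positive linear costs, every finite
schedule can be improved directly, with no knowledge of what an optimal
schedule looks like. Up to the first forwarded message, only $P_1$ and
$P_2$ are involved. Whatever waits for that message can be moved as a
block. This is why neither the length of the chain nor the number of
loads plays a role in the proof.

\appendix
\section{Proof of Theorem~\ref{thm}}
\label{sec.proof}

\begin{proof}
  Take a schedule with $Q$ installments and makespan $M$. Let $k$ be the
  first installment of which $P_2$ forwards a nonzero part, or the last
  installment if $P_2$ never forwards anything. The original installments
  keep their names when we insert new ones.

  \medskip\noindent\emph{Step 1: saving time on $P_2$.}
  For each $j\leq k$ with $\gamma_2^j>0$, remove the share of $P_2$ from
  installment $j$ and send it just before $j$, as two new installments of
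  equal size. The three transfers on $l_1$ fill the old slot of
  \Comm{1,j}, and the computations of the two halves fill the old slot of
  \Comp{2,j}. For every installment preceding $k$, old or new, the
  transfers beyond $P_2$ are empty, and we place them at the instant when
  that installment reaches $P_2$. Rules~\eqref{r1}--\eqref{r4} still
  hold.

  Each half now arrives \emph{strictly} before its computation starts:
  the first arrives before the old end of \Comm{1,j}, and the computation
  of the second starts after the old start of \Comp{2,j}. There are
  finitely many halves, so we can advance all their computations by the
  same small $\delta>0$. If $P_2$ never forwards anything, then
  $P_2,\dots,P_m$ now finish before $M$, and we go to Step~3.

  \medskip\noindent\emph{Step 2: passing the gain down the chain.}
  Let $[t,u]$ be the slot of \Comm{2,k}; we may choose $\delta\leq u-t$
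  in Step~1. Let $c$ be the time at which $P_2$ starts its first nonempty
  computation of an installment later than $k$, or $c=M$ if there is
  none. By the rules, $u\leq c\leq M$. Hence, throughout $[c-\delta,c]$,
  processor $P_2$ has no computation to perform and has already received
  installment $k$.

  Let $P_2$ keep a proportion $\varepsilon>0$ of each share $\gamma_i^k$,
  $i\geq3$, and start computing it at time $c-\delta$. Then \Comm{2,k}
  ends at $u-\eta$, where $\eta=\varepsilon(u-t)>0$. For small
  $\varepsilon$, the new computation ends by $c-\eta$. Now advance by
  $\eta$ the start of every task that waits, directly or not, for
  \Comm{2,k}. These tasks move together and none has become longer, so we
  need only check their other predecessors. Apart from empty
  computations, those are transfers, which end by $u-\eta$, and
  computations of $P_2$ up to installment $k$, which end by $c-\eta$. The
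  schedule is thus valid. All the remaining nonempty computations of
  $P_2,\dots,P_m$ have been advanced, so these processors finish by
  $M-\eta$.

  \medskip\noindent\emph{Step 3: relieving $P_1$.}
  Start every task, empty or not, as early as the rules allow, and let
  $F$ be the latest end of a task other than a computation of $P_1$. Then
  $F<M$: the nonempty computations of $P_2,\dots,P_m$ end before $M$,
  every nonempty transfer precedes one of them, and an empty task ends at
  time $0$ or together with a predecessor. Moreover, $F$ is a continuous
  function of the shares, being obtained from the durations by finitely
  many sums and maxima.

  Processor $P_1$ computes without interruption from time $0$ and
  finishes by $M$. If it finishes exactly at $M$, move to $P_2$ a
  positive part of one of its shares, small enough to keep $F<M$. Every
  task now ends before $M$, and there are at most $3Q$ installments.
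\end{proof}

\begin{thebibliography}{9}

\bibitem{GRV}
M.~Gallet, Y.~Robert, and F.~Vivien.
\newblock Comments on ``Design and performance evaluation of load
  distribution strategies for multiple loads on heterogeneous linear daisy
  chain networks''.
\newblock Research report RR-6123, INRIA, February 2007.
  arXiv:cs/0702066.

\bibitem{GRV2}
M.~Gallet, Y.~Robert, and F.~Vivien.
\newblock Scheduling multiple divisible loads on a linear processor
  network.
\newblock Research report RR-6235, INRIA, June 2007. arXiv:0706.4038.

\bibitem{GRVj}
M.~Gallet, Y.~Robert, and F.~Vivien.
\newblock Journal version of~\cite{GRV}, under the same title.
\newblock \emph{J. Parallel Distributed Computing}, 2008. HAL
  hal-00803476.

\bibitem{GRVc}
M.~Gallet, Y.~Robert, and F.~Vivien.
\newblock Divisible load scheduling.
\newblock In Y.~Robert and F.~Vivien, editors, \emph{Introduction to
  Scheduling}. Chapman and Hall/CRC Press, 2009.

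\bibitem{WVB}
H.~M. Wong, B.~Veeravalli, and G.~Barlas.
\newblock Design and performance evaluation of load distribution
  strategies for multiple divisible loads on heterogeneous linear daisy
  chain networks.
\newblock \emph{J. Parallel Distributed Computing}, 65(12):1558--1577,
  2005.

\end{thebibliography}
\end{document}
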